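\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}
\usepackage[labelfont=bf,font=small]{caption}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PullO}[2]{\textnormal{\textsc{Pull?}-$#1$#2}}
\newcommand{\PullM}[2]{\textnormal{\textsc{Pull!}-$#1$#2}}

\title{PSPACE-completeness of Pulling One Block at a Time under Gravity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that \PullO{1}{FG} is PSPACE-complete. In this problem, an agent seeks a goal square among fixed and movable blocks, may pull one block at a time, and the movable blocks obey gravity. It is the one case that Ani et al.\ (2020) left unresolved in their classification of pulling-block problems with fixed obstacles. Our reduction produces boards of constant height, and the same boards work for every strength and for forced pulls. We also prove that the storage and reconfiguration problems with fixed blocks or thin walls are PSPACE-complete at constant height, for every strength, with optional or forced pulls, and with or without gravity.
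\end{abstract}

\section{Introduction}
\label{sec:intro}

Block puzzles are a standard test case for motion planning among movable obstacles. Sokoban, in which an agent pushes unit blocks onto storage squares, is PSPACE-complete \cite{Cul98}. The same is now known when the agent pushes one block at a time and only has to reach a goal, both with fixed blocks \cite{ACD22} and without them \cite{DL25,MIT25}. For an agent that \emph{pulls}, Ritt \cite{Rit10} proved NP-hardness of reaching a goal, and Ani et al.\ \cite{AAD20} then studied a whole family of rules.

In that family, the board is a rectangular grid, and a move takes the agent to an adjacent empty square. Movable blocks lined up directly behind the agent can follow it by one square. A problem is specified by four choices:
\begin{enumerate}
\setlength\itemsep{0pt}
\item \textbf{Strength:} At most $k$ blocks follow the agent in one move. We write $k=*$ when there is no limit.
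\item \textbf{Optional or forced pulls:} In \textsc{Pull?}, the agent decides how many blocks follow. In \textsc{Pull!}, the largest possible number do.
\item \textbf{Obstacles:} The suffix F permits fixed blocks, and W permits thin walls between squares.
\item \textbf{Gravity:} With the suffix G, every move ends with the movable blocks dropping until they are supported. The agent never falls.
\end{enumerate}
By default, the question is whether the agent can reach a given square. The \emph{storage} problem asks whether the movable blocks can be made to cover a given set of squares. The \emph{reconfiguration} problem gives each movable block its own destination.

Ani et al.\ proved that reaching a goal is PSPACE-complete for every combination of these choices except \PullO{1}{FG}. They proved that case NP-hard, and its complexity is their first open problem. We know of no later progress on it. Their third open problem asks about storage and reconfiguration. (They credit Pereira, Ritt, and Buriol \cite{PRB16} with the hardness of storage under optional pulls, so in that case we claim only the bound on the height.) We answer both questions, as listed in Table~\ref{tab:results}.

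\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
\textbf{Question} & \textbf{Rules (with F or W)} & \textbf{Previously, on any board} & \textbf{Here, at constant height}\\
\hline
Reach a goal & \PullO{1}{FG} & NP-hard \cite{AAD20} & PSPACE-complete [\S\ref{sec:reach}]\\
Reach a goal & all others with gravity & PSPACE-complete \cite{AAD20} & PSPACE-complete [\S\ref{sec:reach}]\\
Storage & optional pulls & PSPACE-complete \cite{PRB16} & PSPACE-complete [\S\ref{sec:storage}]\\
Storage & forced pulls & asked in \cite{AAD20} & PSPACE-complete [\S\ref{sec:storage}]\\
Reconfiguration & all & asked in \cite{AAD20} & PSPACE-complete [\S\ref{sec:storage}]\\
\hline
\end{tabular}
\caption{Old and new bounds. The last column also holds for constant width instead of constant height.}
\label{tab:results}
\end{table}

Under gravity a block never gains height, so a reusable gadget can only slide blocks sideways. The reusable gadgets of \cite{AAD20} rely on a second unit of strength, a thin wall, or a forced pull to make the agent close a passage behind itself. We use a weaker gadget, a \emph{switch}, which joins one corridor to either of two others. The agent can walk through a switch in both directions without changing it. We arrange the switches so that the open passages form a spanning tree, and we encode Nondeterministic Constraint Logic (NCL) in the shape of this tree. An agent that disconnects the tree can never repair it. The goal is uncovered by one final pull, which is the only move of the intended solution that makes a block fall.

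Several ingredients have precedents. Trapping an agent that violates an NCL constraint is the method of \cite{AAD20} for the problems without gravity. Our constraints take the form of paths competing for shared vertices, as in the disjoint-paths reconfiguration problem of Ito et al.\ \cite{IIK23}. Giving access to all faces along a spanning tree of the dual graph follows \cite{BCD20}. Testing a configuration by an irreversible step at the end is the idea behind checkable gadgets \cite{ACD22,MIT25}, although we do not use that framework. The height bound rests on a theorem of van der Zanden \cite{vdZ15}.

Section~\ref{sec:networks} simulates NCL by planar networks of switches. Section~\ref{sec:reach} builds these networks from blocks and proves the main theorem. Section~\ref{sec:storage} treats storage and reconfiguration.

\section{Planar Switch Networks Simulate Constraint Logic}
\label{sec:networks}

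\subsection{Nondeterministic Constraint Logic}

An \emph{AND/OR graph} is a loopless cubic plane graph, possibly with parallel edges, whose vertices are labeled AND or OR. Each AND vertex designates one of its edges as \emph{major} and the other two as \emph{minor}. An orientation is \emph{valid} if every OR vertex has an incoming edge, and every AND vertex has its major edge or both of its minor edges incoming. A \emph{move} reverses one edge and must preserve validity. The usual definition expresses these conditions by edge weights, which we will not need.

\begin{theorem}[\cite{HD05,vdZ15}]
\label{thm:ncl}
For some constant $c$, the following problem is PSPACE-complete. The input is an AND/OR graph drawn without crossings along the lines of a grid with $c$ rows, a valid orientation, and a target edge. The question is whether some sequence of moves reverses the target edge.
\end{theorem}

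Hearn and Demaine \cite{HD05} proved hardness for planar graphs. Van der Zanden \cite[Theorem~10]{vdZ15} proved it for bounded bandwidth, and obtained the grid drawing in his application to Rush Hour in the same paper. We need his refinement only to bound the height of our boards. We may assume that the graph is connected, by keeping only the component of the target edge.

We will subdivide edges. In a subdivision $H$ of an AND/OR graph $G$, validity also requires an incoming edge at every vertex of degree two. An orientation $o$ of $G$ gives an orientation $\hat o$ of $H$, in which each path is directed like the edge that it replaces. In the other direction, fix any one \emph{representative} edge on each path. An orientation $\omega$ of $H$ then gives an orientation $\pi(\omega)$ of $G$, in which each edge is directed like its representative.

\begin{lemma}
\label{lem:subdivide}
If $o$ is valid and moves lead from $o$ to $o'$ in $G$, then $\hat o$ is valid and moves lead from $\hat o$ to $\hat o'$ in $H$. If $\omega$ is valid and moves lead from $\omega$ to $\omega'$ in $H$, then $\pi(\omega)$ is valid and moves lead from $\pi(\omega)$ to $\pi(\omega')$ in $G$.
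\end{lemma}

\begin{proof}
Validity of $\hat o$ is immediate. To imitate the reversal of an edge that points to $v$, reverse the edges of its path in order, starting at $v$.

For the second claim, suppose that an end edge of a path points to the end vertex $v$ in a valid orientation $\omega$. The degree-two constraints then force the whole path, including its representative, to point toward $v$. Thus each vertex of $G$ keeps all its incoming edges in $\pi(\omega)$, which is therefore valid. A move in $H$ changes at most one edge of $\pi(\omega)$.
\end{proof}

\subsection{Switch Networks}

A \emph{switch network} consists of \emph{rooms} and \emph{switches}. A switch $\sigma=(T;L,R)$ is attached to three distinct rooms: its \emph{tail} $T$ and its \emph{heads} $L$ and $R$. A \emph{setting} $s$ chooses one head $s(\sigma)$ for each switch, and we say that $\sigma$ \emph{points to} that head. Let $\Gamma(s)$ be the undirected multigraph on all the rooms in which each switch $\sigma$ contributes one edge, between its tail and $s(\sigma)$. Two settings are \emph{adjacent} if they differ in one switch.

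The agent occupies a room. Its \emph{territory} is the component of $\Gamma(s)$ containing that room, and it can walk anywhere in the territory. It can also \emph{throw} any switch whose edge lies in the territory. The switch then points to its other head, and the agent ends up in the head to which the switch \emph{used to} point.

\begin{lemma}
\label{lem:territory}
\leavevmode
\begin{enumerate}
\item[(a)] If the territory is a tree, then it remains a tree and never gains a room.
\item[(b)] Suppose that play begins in a setting $s_0$ for which $\Gamma(s_0)$ is a tree. At every moment there is a setting $s^*$ with the following two properties. It is joined to $s_0$ by a sequence of adjacent settings whose graphs are all trees. It agrees with the current setting on every switch whose edge lies in the territory.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the territory be a tree $K$, and let $\sigma=(T;L,R)$ be thrown from $R$ to $L$. Deleting the edge of $\sigma$ splits $K$ into two trees. Let $K_R$ be the one containing $R$, and hence the agent. If $L\in K_R$, the new edge $TL$ rejoins the two trees, so the new territory is a tree on the same rooms. Otherwise, $TL$ has no endpoint in $K_R$, and the new territory is $K_R$. This proves (a).

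For (b), begin with $s^*=s_0$ and consider the same two cases. In the first case, the path from $L$ to $R$ in $K_R$ is also a path in $\Gamma(s^*)$, and it avoids the edge of $\sigma$. We can therefore change $\sigma$ in $s^*$ too, and $\Gamma(s^*)$ remains a tree. In the second case, we leave $s^*$ alone.
\end{proof}

\subsection{NCL Gadgets in Switch Networks}

Given a connected AND/OR graph $G$, we build a switch network along a subdivision $H$ of $G$. Every face gets one room, called its \emph{hall}, which runs along the boundary of the face. Every edge of $H$ gets an edge gadget, and every vertex gets either a fork or a ring. We describe these gadgets first and specify $H$ afterward.

\subsubsection{Edge Gadget}

An edge $e=vw$ of $H$ has a room $u_e$ and a switch
\[
x_e=\bigl(u_e;\ r(e,v),\ r(e,w)\bigr),
\]
where the room $r(e,v)$ is determined by the gadget at $v$. We regard $e$ as pointing to $v$ when $x_e$ points to $r(e,v)$. In this way, each setting $s$ defines an orientation $\omega(s)$ of $H$.

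We draw the gadget as two parallel lanes. The \emph{tail lane} is the room $u_e$, and it runs all the way from $v$ to $w$. The \emph{head lane} is interrupted by $x_e$, and its two pieces belong to $r(e,v)$ and $r(e,w)$. A rung between the lanes attaches $x_e$ to its tail.

\subsubsection{Fork Gadget}

A \emph{fork} sits at a vertex $v$ whose edges are divided into two \emph{branches}. At a vertex of degree two, the branches are $(e_0)$ and $(e_1)$. At an AND vertex, they are $(e_0)$ and $(e_1,e_2)$, where $e_0$ is the major edge. Let $h_v$ be the hall at the corner between $e_0$ and $e_1$; in degree two, we choose one of the two corners. The fork has a room $t_v$, called its \emph{sink}, and a switch
\[
\varphi_v=(h_v;\ u_{e_0},\ u_{e_1}),
\]
called the \emph{feeder} of $t_v$. We set $r(e,v)=t_v$ when $e$ is the last edge of a branch. At an AND vertex, we set $r(e_1,v)=u_{e_2}$. The feeder selects a branch by pointing to the room of its first edge, and we say that it \emph{claims} all edges of that branch.

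Figure~\ref{fig:vertices} shows a drawing without crossings. In degree two, both tail lanes lie on the side of $h_v$, and the sink runs along the other side.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,scale=0.92,font=\small,
  sw/.style={draw,fill=black!10,inner sep=2.5pt}]
\node[sw] (f) at (1.6,1) {$\varphi_v$};
\draw (f) -- (1.6,2.2) node[above] {$h_v$};
\draw[->] (f) -- (0.7,1) -- (0.7,2.2) node[above] {$u_{e_0}$};
\draw[->] (f) -- (2.5,1) -- (2.5,2.2) node[above] {$u_{e_1}$};
\draw (3.2,2.2) -- (3.2,1) -- (4.2,1) -- (4.2,2.2) node[above] {$u_{e_2}$};
\draw (0,2.2) -- (0,0) -- node[below] {$t_v$} (4.9,0) -- (4.9,2.2);
\foreach \x/\i in {0/0,2.5/1,4.2/2}
  \draw[thin,|-|] (\x-0.15,2.95) -- node[above] {$e_{\i}$} (\x+0.85,2.95);
\begin{scope}[xshift=7.2cm]
\foreach \x/\i in {0/1,3/2,6/3} {
  \node[sw] (p\i) at (\x,0) {$\varphi_{\i}$};
  \node[draw,circle,inner sep=1pt] (a\i) at (\x+1.35,0) {$a_{\i}$};
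  \node[sw] (q\i) at (\x+1.35,1.1) {$\alpha_{\i}$};
  \draw[->] (p\i) -- (\x,2.2) node[above] {$u_{e_{\i}}$};
  \draw[->] (p\i) -- (a\i);
  \draw (a\i) -- (q\i);
  \draw[->] (q\i) -- (\x+0.7,1.1) -- (\x+0.7,2.2) node[above] {$t_{\i}$};
  \draw[->] (q\i) -- (\x+2,1.1) -- (\x+2,2.2) node[above] {$h_{\i}$};
  \draw[thin,|-|] (\x-0.15,2.95) -- node[above] {$e_{\i}$} (\x+0.85,2.95);
}
\draw (a1) -- (p2);
\draw (a2) -- (p3);
\draw (a3) -- (8.2,0) -- (8.2,-0.7) -- (-0.7,-0.7) -- (-0.7,0) -- (p1);
\end{scope}
\end{tikzpicture}
\caption{A fork (left) and a ring (right) of degree three. Boxes are switches; arrows lead to their heads and a plain line to their tail. The lanes and halls appear along the top in their cyclic order around the vertex.}
\label{fig:vertices}
\end{figure}

\subsubsection{Ring Gadget}

A \emph{ring} sits at a vertex $v$ of degree $m\in\{2,3\}$ that needs at least one incoming edge. List its edges as $e_1,\dots,e_m$, either clockwise or counterclockwise, with indices modulo $m$. Let $h_i$ be the hall at the corner that follows $e_i$. For each $i$, the ring has a room $a_i$, a \emph{sink} $t_i=r(e_i,v)$, and two switches
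\[
\varphi_i=(a_{i-1};\ u_{e_i},\ a_i),
\qquad
\alpha_i=(a_i;\ t_i,\ h_i).
\]
We call $\varphi_i$ the \emph{feeder} of $t_i$, and we call $\alpha_i$ an \emph{anchor}. The feeder $\varphi_i$ \emph{claims} $e_i$ when it points to $u_{e_i}$, and claims nothing otherwise.

The rooms $a_i$ and the feeders lie on a cycle, and all other connections leave this cycle without crossing (Figure~\ref{fig:vertices}). Going around $v$, we meet the tail lane of each edge just before its head lane. In particular, a ring of degree two moves the tail lane from one side of a path to the other. The two directions of listing give the two mirror images.

\subsubsection{Assembly}

Put a fork at every AND vertex of $G$ and a ring at every OR vertex. Choose a rooted spanning tree of the dual of $G$. Give each edge of $G$ a \emph{home side}: the side of the parent face if the edge is dual to a tree edge, and an arbitrary side otherwise. Now treat each edge of $G$ as follows.
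\begin{enumerate}
\item Subdivide it three times. Put a fork at each new vertex $v$, with $h_v$ on the home side.
\item If it is dual to a tree edge, identify the sink of the \emph{middle} fork with the hall of the child face, which runs beside that sink. Call this fork a \emph{bridge}.
\item At each end, the gadget of the original vertex may need the tail lane on the side opposite the home side. If so, subdivide once more at that end, and put a ring of degree two there.
\end{enumerate}
This defines $H$ and a switch network $N(G)$ drawn without crossings. The graph $H$ is simple, and no two of its AND vertices are adjacent.

We count the root hall as a sink, so that all halls are sinks. Every sink other than the root hall belongs to exactly one vertex gadget and has exactly one feeder.

\subsection{Correctness of the Simulation}

Call a setting of $N(G)$ \emph{legal} if it satisfies the following conditions.
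\begin{enumerate}
\setlength\itemsep{0pt}
\item[(L1)] Every edge claimed by a feeder at $v$ points to $v$.
\item[(L2)] In every ring, if $\alpha_i$ points to $h_i$, then $\varphi_i$ claims $e_i$.
\item[(L3)] In every ring, some $\alpha_i$ points to $h_i$.
\end{enumerate}
Two legal settings are \emph{linked} if a sequence of adjacent legal settings joins them.

\begin{lemma}
\label{lem:simulate}
The orientations $\omega(s)$ of legal settings $s$ are exactly the valid orientations of $H$. Legal settings $s$ and $s'$ are linked if and only if moves lead from $\omega(s)$ to $\omega(s')$.
\end{lemma}

\begin{proof}
In a legal setting, every fork has a fully incoming branch by (L1). Every ring has an incoming edge by (L3), (L2), and (L1). Thus $\omega(s)$ is valid, which also proves the ``only if'' part of the second claim.

Conversely, the following recipe extends a valid orientation to a legal setting. At each fork, select a fully incoming branch. At each ring, let $(\varphi_i,\alpha_i)$ point to $(u_{e_i},h_i)$ if $e_i$ is incoming, and to $(a_i,t_i)$ if it is outgoing.

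Any two legal settings with the same orientation are linked. Indeed, a fork on which they differ can be changed directly. A ring can be brought to the state in the recipe: for each incoming $e_i$, point $\varphi_i$ to $u_{e_i}$ and then $\alpha_i$ to $h_i$. For each outgoing $e_i$, conditions (L1) and (L2) already force the choices in the recipe.

Finally, suppose that two valid orientations differ only in the edge $e$. Both endpoints of $e$ are then satisfied without it. Apply the recipe as though $e$ were outgoing at both ends. No feeder claims $e$, so the two positions of $x_e$ give adjacent legal settings with the two given orientations.
\end{proof}

To relate legality to trees, we contract part of $\Gamma(s)$. Call the edge switches $x_e$ and the anchors \emph{pointers}. Every room that is not a sink is the tail of exactly one pointer, and no sink is the tail of a pointer. Both heads of a pointer are sinks, except for the head $u_{e_2}$ of $x_{e_1}$ at an AND vertex. In that case both heads of $x_{e_2}$ are sinks, because AND vertices are not adjacent. So in any setting $s$, following pointers from a room $r$ leads to a sink $\lambda(r)$ within two steps.

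The pointer edges thus form a forest with one sink in each component. Contract them, and call the result $D(s)$. Its vertices are the sinks, and a feeder $\varphi$ with tail $T$ becomes an edge that we direct as
\[
\lambda(T)\longrightarrow\lambda(s(\varphi)).
\]
Ignoring directions, $D(s)$ is connected, or is a tree, exactly when $\Gamma(s)$ is. The start of an arc depends only on the anchors: the arc of a fork starts at $h_v$, and the arc of $\varphi_{i+1}$ in a ring starts at $s(\alpha_i)\in\{t_i,h_i\}$. Call a feeder \emph{aligned} if its arc ends at its own sink.

\begin{lemma}
\label{lem:aligned}
In any setting, a feeder is aligned if and only if it meets the conditions that (L1) and (L2) impose on it. The arc of an unaligned ring feeder ends at a hall or at a sink of another gadget. The arc of an unaligned bridge feeder ends at the sink of one of the two neighboring forks.
\end{lemma}

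\begin{proof}
If $\varphi_i$ points to $a_i$, then its arc ends at $s(\alpha_i)$. This is $t_i$ if (L2) holds for $i$, and is the hall $h_i$ otherwise.

In every other case, the feeder, at a vertex $v$ say, points to a room $u_e$, and only (L1) can fail. If all the edges it claims point to $v$, the pointers lead to its own sink. Otherwise they cross a claimed edge to a neighbor $w$ of $v$. They stop at a sink of $w$, unless $w$ is an AND vertex and they continue across its other minor edge to a sink of another neighbor of $w$. That neighbor is not $v$, because $H$ is simple. The neighbors of a bridge are forks of degree two, so for a bridge this exception does not arise.
\end{proof}

\begin{lemma}
\label{lem:tree}
If $s$ is legal, then $\Gamma(s)$ is a tree. If $s'$ is illegal and adjacent to a legal setting $s$, then $\Gamma(s')$ is disconnected.
\end{lemma}

\begin{proof}
Let $s$ be legal. All feeders are aligned, so in $D(s)$ no arc enters the root hall and exactly one arc enters each other sink. Call the start of that arc the \emph{parent} of the sink. The parent of a nonroot hall is the hall of its parent face. The parent of any fork sink is a hall. By (L3), following parents from a ring sink also leads to a hall. Hence $D(s)$ is a tree rooted at the root hall.

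Now obtain an illegal setting $s'$ by changing one switch $\sigma$.

\emph{Case 1: $\sigma$ is an anchor $\alpha_i$.} Condition (L1) still holds. Suppose that (L2) fails, so that $\alpha_i$ points to $h_i$ and $\varphi_i$ points to $a_i$. Then $\varphi_i$ is the only unaligned feeder, so no arc of $D(s')$ ends at $t_i$. No arc starts there either, so $t_i$ is isolated. Suppose instead that (L2) holds and (L3) fails. Then all feeders are aligned, and the arcs of this ring form a cycle through $t_1,\dots,t_m$ that no other arc touches. Either way, $D(s')$ is disconnected.

\emph{Case 2: $\sigma$ is a feeder or an edge switch.} Condition (L3) still holds, and every arc keeps its start. By Lemma~\ref{lem:aligned}, exactly one feeder becomes unaligned. It is $\sigma$ itself if $\sigma$ is a feeder. If $\sigma=x_e$, it is the feeder that claims $e$, which is unique because $s$ satisfies (L1). So $D(s')$ arises from $D(s)$ by moving the end of one arc from a sink $t$ to a sink $t'\ne t$. This cuts off the subtree rooted at $t$, unless $t'$ is a descendant of $t$ in $D(s)$. We rule that out for each kind of sink.
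\begin{itemize}
\item If $t$ is a fork sink that is not a hall, then it has no children.
\item If $t$ is a ring sink, then its descendants are sinks of the same ring. By Lemma~\ref{lem:aligned}, $t'$ is not one of these.
\item If $t$ is a hall, then its feeder belongs to a bridge, and $t'$ is the sink of a neighboring fork. The hall on the home side is the parent of both $t$ and $t'$, so they are siblings. \qedhere
\end{itemize}
\end{proof}

\begin{corollary}
\label{cor:play}
Let play in $N(G)$ begin in a legal setting $s_0$.
\begin{enumerate}
\item[(a)] The agent can produce every legal setting linked to $s_0$.
\item[(b)] However the agent plays, at every moment some legal setting $s^*$ linked to $s_0$ agrees with the current setting on all switches whose edges lie in the territory. In particular, the territory is a subtree of $\Gamma(s^*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
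In a legal setting the territory contains every room, so any switch can be thrown. This gives (a). For (b), take the sequence of settings from Lemma~\ref{lem:territory}(b). By Lemma~\ref{lem:tree} and induction, all of them are legal.
\end{proof}

\section{\PullO{k}{FG} and \PullM{k}{FG} are PSPACE-complete for All $k$}
\label{sec:reach}

We now turn $N(G)$ into a board. A room becomes a connected system of empty corridors enclosed by fixed blocks. Movable blocks occur only in the two gadgets of Figure~\ref{fig:blocks}. The lemmas in this section hold for every strength and for both optional and forced pulls.

\begin{figure}[ht]
\centering
\begin{minipage}[b]{0.4\linewidth}
\begin{verbatim}
4  # # # # # # # # #
3  # # # # . . . . T
2  # # # # . # # # #
1  # . o . . . . . #
0  # L # # # # # R #
   0 1 2 3 4 5 6 7 8
\end{verbatim}
\end{minipage}
\begin{minipage}[b]{0.28\linewidth}
\begin{verbatim}
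7  # # h # t #
6  # # . # . #
5  # * o # . #
4  # # o # . #
3  # # o . . #
2  # # # . . #
1  z . . . # #
0  # # # # # #
   0 1 2 3 4 5
\end{verbatim}
\end{minipage}
\caption{The switch, pointing to $R$ (left), and the fuse (right). Here \texttt{\#} is a fixed block, \texttt{o} is a movable block, and \texttt{*} is the goal. Dots are empty squares, and the other letters mark empty squares where corridors attach. Coordinates are (column, row).}
\label{fig:blocks}
\end{figure}

\subsection{Switch Gadget}

The switch has one movable block, which slides along row~1. It is \emph{at rest} in column~2, where the switch points to $R$, and in column~6, where the switch points to $L$.

Pulling the block into column~1 or~7 would require the agent to step onto a fixed block. So the block stays in columns 2 through 6, all of which have a fixed floor. The only possible vertical pull lifts it from $(4,1)$ to $(4,2)$. With gravity, it drops back at once, and the move has the effect of a plain step. Without gravity, it stays at $(4,2)$ forever, because $(3,2)$, $(5,2)$, $(4,0)$, and $(4,4)$ are fixed. We then call it \emph{jammed}.

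\begin{lemma}
\label{lem:switch}
Consider a switch network built from corridors and switch gadgets, with all blocks at rest, with or without gravity.
\begin{enumerate}
\item[(a)] Every play of the network can be carried out on the board, with all blocks at rest between throws.
\item[(b)] Every sequence of moves on the board that jams no block induces a play of the network.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry, let the block be in column~2. The route between $T$ and $R$ passes through no square adjacent to the block, so it can be walked in either direction without pulling. To throw the switch, the agent steps from $(4,1)$ to $(3,1)$ and then pulls four times to the right. The block arrives in column~6 and the agent at $(7,1)$, from where it steps down into $R$.

(b) Assign the squares of row~1 to the left of the block to room $L$, and those to its right to room $R$. Assign the empty squares of rows 2 and 3 to room $T$. Say that the switch points to $R$ when the block is in column 2 or 3, and to $L$ when it is in column 5 or 6. When the block is in column~4, say that the switch points to $L$ if the block came from column~3, and to $R$ if it came from column~5.

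The agent changes rooms only by stepping between $(4,1)$ and $(4,2)$. The block is then outside column~4, and $(4,1)$ belongs to the head to which the switch points. So the step follows an edge of $\Gamma$. During a pull to the right, the agent is in $R$ both before and after, and the switch either keeps its head or changes from $R$ to $L$. Such a change is a permitted throw. Pulls to the left are symmetric.
\end{proof}

\subsection{Fuse Gadget}

In a legal setting the agent can visit every room, so the goal cannot simply be placed in one. We hide it in the \emph{fuse}, which uses gravity. To \emph{blow} the fuse is to step from $(3,3)$ to $(4,3)$ while pulling the bottom block of the stack.

\begin{lemma}
\label{lem:fuse}
With gravity, the fuse behaves as follows.
\begin{enumerate}
\item[(a)] Until it is first blown, it acts as a corridor between $z$ and $t$ together with a dead end at $h$, and the goal is inaccessible.
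\item[(b)] An agent in this corridor can blow the fuse. Doing so separates $z$ from $t$, leaves the agent on the side of $t$, and opens a path from $h$ to the goal.
\item[(c)] Afterward, no moves made from the side of $t$ connect that side to $z$, to $h$, or to the goal within the gadget.
\end{enumerate}
\end{lemma}

\begin{proof}
Gravity undoes every upward pull, and blowing the fuse is the only other pull available initially. The route from $z$ to $t$ through $(3,1)$, $(3,2)$, and $(4,2)$ is never adjacent to a movable block, so it forces no pull. Every neighbor of the goal is occupied. This proves (a).

When the fuse is blown, the pulled block falls from $(3,3)$ to $(3,1)$ and cuts the corridor. The other two blocks drop by one square and vacate $(2,5)$. This proves (b).

Since column~5 is fixed, an agent on the side of $t$ cannot pull a block out of column~3. Its only effective pull is to repeat the one that blew the fuse. The first repetition puts a block on $(3,2)$, and the second leaves a block on $(3,3)$. Thus $(3,1)$ remains occupied, and so does at least one of $(2,3)$ and $(3,3)$. This proves (c).
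\end{proof}

\subsection{Proof of PSPACE-completeness}

If $p$ is a fork of degree two other than a bridge, its sink $t_p$ is a single corridor between two edge switches, and a hall runs beside it. We can therefore \emph{install a fuse at $p$} without crossings: splice the passage between $z$ and $t$ into $t_p$, in either direction, and attach $h$ to that hall.

\begin{lemma}
\label{lem:layout}
Suppose that $G$ is drawn without crossings in an $a\times b$ grid. Then $N(G)$, in any given setting and with at most one fuse installed, can be built in polynomial time on a board of size $O(a)\times O(b)$.
\end{lemma}

\begin{proof}
Refine the grid by a factor of two, so that each edge of $G$ passes straight through some grid point. Replace each grid point by a square tile. Along each edge, run four parallel corridors: the two lanes, with a hall on either side. Put the gadget of each vertex of $G$ in that vertex's tile. Put everything else belonging to an edge of $G$ (its degree-two gadgets, its edge switches, and possibly the fuse) in one straight tile of that edge. Because $G$ is connected, each face has a single boundary walk, so the pieces of its hall join up.

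Each tile now contains one of finitely many plane diagrams. Switches and the fuse have three ports each, so a left--right reflection, which respects gravity, gives their ports either cyclic order. We can therefore place each of them upright and route the corridors around it to the correct ports. One constant tile size suffices to do this for all the diagrams, with fixed blocks separating distinct corridors and with the corridors crossing tile boundaries at standard positions. Fill all remaining squares with fixed blocks.
\end{proof}

\begin{theorem}
\label{thm:main}
There is a constant $C$ such that, for every $k\ge1$ and for $k=*$, both \PullO{k}{FG} and \PullM{k}{FG} are PSPACE-complete on boards of height at most $C$, and also on boards of width at most $C$. In particular, \PullO{1}{FG} is PSPACE-complete.
\end{theorem}

\begin{proof}
A position takes polynomial space to store, and a solution can be guessed one move at a time. Savitch's theorem \cite{Sav70} therefore gives membership in PSPACE, as observed in \cite{AAD20}.

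For hardness, take an instance of Theorem~\ref{thm:ncl} with connected graph $G$, orientation $o$, and target edge $e^*$ directed from $w$ to $v$. Construct $H$ and $N(G)$. Use the recipe of Lemma~\ref{lem:simulate} to find a legal setting $s_0$ with $\omega(s_0)=\hat o$.

Among the three forks that subdivide $e^*$, let $p$ be one of the outer two, so that $p$ is not a bridge. Call its edges $e_v$ and $e_w$, according to the end of $e^*$ toward which they lead. Choose $e_v$ as the representative of $e^*$. Then $e^*$ is reversed in $\pi(\omega)$ exactly when $e_v$ points to $p$ in $\omega$. Install the fuse at $p$, with port $t$ toward $x_{e_v}$ and port $z$ toward $x_{e_w}$, and start the agent in the root hall. Lemma~\ref{lem:layout} gives a board of constant height. Rotating the drawing of $G$ beforehand gives constant width.

In any legal setting, each bridge joins its two halls by a path of two edges through a room $u_e$. Hence
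\begin{equation}
\label{eq:halls}
\text{in a legal setting, all halls are connected to one another without using $t_p$.}
\end{equation}

Suppose that moves lead from $o$ to an orientation $o'$ in which $e^*$ is reversed. By Lemmas~\ref{lem:subdivide} and~\ref{lem:simulate}, $s_0$ is linked to a legal setting with orientation $\hat o'$. The agent produces this setting by Corollary~\ref{cor:play}(a), Lemma~\ref{lem:switch}(a), and Lemma~\ref{lem:fuse}(a). Now $e_v$ points to $p$ and $e_w$ points away from it, so $\varphi_p$ claims $e_v$. The agent walks to $t_p$, blows the fuse, and leaves through $u_{e_v}$ to the hall $h_p$. By \eqref{eq:halls}, it can continue to port $h$ of the fuse, and from there to the goal.

Conversely, suppose that $e^*$ cannot be reversed. By Lemma~\ref{lem:fuse}(a), the agent cannot win without blowing the fuse. Consider the moment just before it first does so. Blocks cannot jam under gravity, so the moves up to this moment induce a play of $N(G)$. By Corollary~\ref{cor:play}(b), the territory is a subtree of $\Gamma(s^*)$ for some legal $s^*$ linked to $s_0$. By Lemmas~\ref{lem:simulate} and~\ref{lem:subdivide}, moves lead from $o$ to $\pi(\omega(s^*))$, so $e_v$ does not point to $p$ in $s^*$. Thus $\varphi_p$ claims $e_w$ in $s^*$, and $\Gamma(s^*)$ contains the path $h_p,\,u_{e_w},\,t_p$.

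Blowing the fuse splits $t_p$ into two rooms $z$ and $t$, and so splits the tree $\Gamma(s^*)$ into two trees. The one containing $z$ contains $h_p$, and by \eqref{eq:halls} it contains every hall. The agent is in $t$, so its new territory is a subtree of the other one.

As long as the agent visits neither $z$ nor a hall, Lemmas~\ref{lem:fuse}(c) and~\ref{lem:switch}(b) show that it stays away from the goal and that its moves induce a play of the network with $t_p$ split. In that play the territory never gains a room, by Lemma~\ref{lem:territory}(a). So the agent never does visit $z$ or a hall, and it never reaches the goal.
\end{proof}

\begin{corollary}
\label{cor:walls}
Theorem~\ref{thm:main} also holds for \PullO{k}{WG} and \PullM{k}{WG}.
\end{corollary}

\begin{proof}
As in \cite{AAD20}, replace each fixed block by an empty square walled on all four sides.
\end{proof}

\section{Storage and Reconfiguration are PSPACE-complete}
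\label{sec:storage}

When the final positions of the blocks are prescribed, we can leave out the fuse. The construction then no longer depends on gravity.

\begin{theorem}
\label{thm:storage}
There is a constant $C$ such that the storage and reconfiguration problems are PSPACE-complete on boards of height at most $C$, and also on boards of width at most $C$. This holds with fixed blocks or with thin walls, for every strength $k\ge1$ or $k=*$, for optional or forced pulls, and with or without gravity.
\end{theorem}

\begin{proof}
Membership in PSPACE and the passage to thin walls are as before. Take $G$, $o$, and $e^*$ from Theorem~\ref{thm:ncl}, with $e^*$ directed from $w$ to $v$.

We first attach the latch of Hearn and Demaine \cite{HD05}, in order to obtain a target orientation. Subdivide $e^*$ by an AND vertex $b$ with major edge $vb$, and join $b$ to a new OR vertex $q$. Add AND vertices $d_1$ and $d_2$ with major edges $qd_1$ and $qd_2$, and join them by two parallel minor edges. The resulting graph $G'$ has a drawing without crossings in a constant refinement of the grid. For $i=1,2$, define a valid orientation $o_i$ of $G'$ that agrees with $o$ on the old edges and has
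\[
w\to b,\qquad b\to v,\qquad q\to b,\qquad d_i\to q,\qquad q\to d_{3-i},
\]
with both parallel edges pointing to $d_i$.

We claim that moves lead from $o_1$ to $o_2$ if and only if $e^*$ can be reversed in $G$. Given a solution in $G$, follow it until just before it first reverses $e^*$. Then reverse, in this order, $vb$, $bq$, $qd_1$, the two parallel edges, $qd_2$, $bq$, and $vb$. Undoing the earlier moves now yields $o_2$. Conversely, starting from $o_1$, none of the four edges among $q,d_1,d_2$ can move until $bq$ has been reversed, and this requires $vb$ to point to $b$. Whenever $vb$ points to $v$, the edge $wb$ must point to $b$. Directing $e^*$ like $vb$ therefore turns valid orientations of $G'$ into valid orientations of $G$, and we obtain a sequence of moves that reverses $e^*$.

Now choose legal settings $s_1$ and $s_2$ of $N(G')$ with orientations $\hat o_1$ and $\hat o_2$. By Lemmas~\ref{lem:subdivide} and~\ref{lem:simulate}, they are linked if and only if $e^*$ can be reversed. Use Lemma~\ref{lem:layout} to build $N(G')$ in setting $s_1$, with no fuse and with the agent in the root hall. The target of each block is its rest position in $s_2$. No block can leave its switch, and each switch contains one block and one target, so storage and reconfiguration ask the same question.

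If $s_1$ and $s_2$ are linked, the agent succeeds by Corollary~\ref{cor:play}(a) and Lemma~\ref{lem:switch}(a). Conversely, a successful sequence of moves jams no block, since a jammed block never reaches its target. It therefore induces a play that ends in $s_2$. Because $\Gamma(s_2)$ is connected, the final territory contains the edge of every switch. So the setting $s^*$ of Corollary~\ref{cor:play}(b) equals $s_2$, and $s_2$ is linked to $s_1$.
\end{proof}

\section{Open Problems}

Theorem~\ref{thm:main} and \cite{AAD20} together show that reaching a goal is PSPACE-complete under every combination of the rules in Section~\ref{sec:intro} with fixed blocks or thin walls. Our construction suggests three further questions.
\begin{enumerate}
\item What is the smallest height at which \PullO{1}{FG} is PSPACE-complete? We have not tried to make our constant small.
\item Our reduction for reaching a goal uses one move that makes blocks fall. Is \PullO{1}{FG} in NP when such moves are forbidden?
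\item How hard is pulling with gravity when there are no fixed obstacles? All of our gadgets need fixed blocks that overhang empty squares.
\end{enumerate}

\end{document}
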